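# The Optimal Split of the Ensemble Estimator for Any Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimator behind Ensemble Bootstrapped Q-Learning approximates the largest of $m$ means by using some samples to choose an index and the rest to evaluate it. Peer et al. (2021) proved that, for two Gaussians of equal variance, the mean squared error is minimized by using less than half of the samples to choose the index. They hypothesized that this is the usual situation. We treat any number of Gaussians of equal variance. The conclusion holds for all means when $m=3$, and for all $m$ when the means are evenly spaced. For general means it fails for every $m\ge4$. The largest possible optimal fraction is $1-(c_*+o(1))/\log m$, where $c_*\in(2.5,2.8)$ is given by a variational formula. If the means are themselves drawn from a Gaussian and $m\to\infty$, it becomes optimal to use all samples but one to choose the index.

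## 1 Introduction

Each Q-learning update needs the value of the best action at the next state. Maximizing noisy values overestimates it, so Double Q-learning (van Hasselt, 2010) chooses the action with one estimator and evaluates it with another. Ensemble Bootstrapped Q-Learning (Peer et al., 2021) keeps $K$ estimators, of which one chooses and $K-1$ evaluate.

The theoretical support for this design is Proposition 2 of Peer et al.: with two Gaussian actions, the mean squared error (MSE) is smallest when less than half of the data is used for choosing. For more actions, their evidence is numerical and concerns four and six evenly spaced means.

In this work, we determine how far that proposition extends. The main tool is a formula for the derivative of the MSE in terms of ties for first place.

**The contributions of this paper are the following:**

- The optimal fraction is below one half for all means if and only if $m\le3$. We find the sharp constant for $m=3$ (Theorem 1).
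- For evenly spaced means, the optimal fraction is below one half for every $m$ (Theorem 2). This proves the pattern that Peer et al. observed numerically.
- We bound the optimal fraction for all $m$ and all means, and find its sharp worst-case asymptotics. We also show that the opposite allocation is optimal for many random Gaussian means (Theorem 3).

## 2 Preliminaries

### 2.1 The Weighted Double Estimator

Let $X_a\sim\mathcal N(\mu_a,\sigma^2)$, $a=0,\dots,m-1$, be independent, with $m\ge2$ and $\mu_0\ge\dots\ge\mu_{m-1}$. Put $\Delta_a=\mu_0-\mu_a$. We observe $N$ independent samples of each variable and wish to estimate $\mu_0$.

The *weighted double estimator* finds the index $\hat a$ with the largest empirical mean over the first $N_1\in\{1,\dots,N-1\}$ samples. It returns the mean of the other $N-N_1$ samples of $X_{\hat a}$. The double estimator (DE) is the case $N_1=N/2$. The ensemble estimator (EE) with $K$ members is the case $N_1=N/K$ (Peer et al., Proposition 1). Conditioning on $\hat a$ gives

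$$\mathrm{MSE}(N_1)=\frac{\sigma^2}{N-N_1}+\mathbb E\,\Delta_{\hat a}^2 .$$

We write $N_1^*$ for any minimizer and define the *largest optimal split ratio*

$$\rho_m=\limsup_{N\to\infty}\ \sup\ N_1^*/N,$$

where the supremum runs over the means, $\sigma$, and the minimizers.

### 2.2 Two Variables

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Set

$$d=\tfrac{2}{\sqrt\pi}\left(\tfrac{3}{2e}\right)^{3/2}=0.46254\ldots,\qquad f(u)=u^3e^{-3(u^2-1)/2}\quad(u\ge0).$$

The function $f$ increases to $f(1)=1$ and then decreases.

For $m=2$, Peer et al. show that $N_1^*<N/2$ for even $N>10$. Their proof gives $\rho_2\le\sqrt d/(1+\sqrt d)\approx0.405$. They also show that $N_1^*\to1$ when the signal-to-noise ratio tends to $0$ or $\infty$.

The two limit statements extend at once to every $m$. Indeed, $\mathbb E\Delta_{\hat a}^2\le\sum_a\Delta_a^2\bar\Phi(\Delta_a/(\sqrt2\sigma))$, and this tends to zero when all gaps are multiplied by a factor tending to $0$ or $\infty$. We therefore concentrate on the comparison with $N/2$.

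## 3 Related Work

**Estimating the maximal mean.** Van Hasselt (2013) studies cross-validation estimators that select on one fold or on all folds but one, and shows by examples that the better choice depends on the problem. Viakhirev et al. (2026) give sharp distribution-free bounds on the bias of such estimators. Shah and Li (2026) study unbiased estimation of the value of a selection rule, which is a different target from $\mu_0$. To our knowledge, the two-variable proposition is the only earlier theorem that locates $N_1^*$.

**Sample splitting and selection.** The choice of a split goes back at least to Cox (1975). Kawato and Sakaguchi (2026) study admissible sample sizes in test-and-roll experiments, a related allocation problem with a different objective.

As in Peer et al., our upper bounds control the derivative of the MSE uniformly in the gaps. The examples in Theorem 1 use the slippage configuration of ranking and selection (Bechhofer, 1954). Expressing derivatives of choice probabilities through tie densities is standard, as is the Gumbel limit of Gaussian maxima. Belloni et al. (2024) give general anti-concentration bounds for near-ties between Gaussian maxima.

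## 4 The Optimal Split Ratio

### 4.1 The Derivative of the MSE

Let $r=N_1/N$ and $\theta_a=\sqrt N\Delta_a/\sigma$, and let the $Z_a$ be independent standard normals. Then $N\cdot\mathrm{MSE}/\sigma^2$ equals

$$R_\theta(r)=\frac1{1-r}+\mathbb E\,\theta_A^2,\qquad A=\arg\max_a\,(Z_a-\sqrt r\,\theta_a).$$

We regard $R_\theta$ as a function on $[0,1)$.

Put $\ell=-\log\Phi$ and $\lambda=\phi/\Phi=-\ell'$. For $0=x_0\le\dots\le x_{m-1}$ and $y\in\mathbb R$, write

$$z_a=y+x_a,\qquad S(y)=\sum_a\ell(z_a),\qquad q_{ab}=\int e^{-S(y)}\lambda(z_a)\lambda(z_b)\,dy .$$

For $a\ne b$, the number $q_{ab}$ is the density of a tie between $a$ and $b$ for first place. Finally, let

$$k(s,t)=(s-t)^2(s+t),\qquad H(x)=\frac12\sum_{a<b}k(x_a,x_b)\,q_{ab}.$$

**Lemma 1.** *For $0<r<1$,*

$$R_\theta'(r)=\frac1{(1-r)^2}-\frac{H(\sqrt r\,\theta)}{r^2}.$$

*Moreover:*

1. *If $H(s\theta)\le D$ for all $s>0$, where $D>0$, then $N_1^*\le\lceil N\sqrt D/(1+\sqrt D)\rceil$. If also $N$ is even and $D<(N-2)/(N+2)$, then $N_1^*<N/2$.*
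2. *If some $\theta$ with at most $m$ coordinates satisfies $\inf_{r\le r_1}R_\theta(r)>R_\theta(r_2)$ for some $0<r_1<r_2<1$, then $\rho_m\ge r_1$.*

The proof is in Appendix A.

### 4.2 When the Optimal Split Is Below One Half

**Theorem 1.** *Let $d_3=2d\max_{u\ge0}f(u)\Phi(u)$.*

1. *We have $\rho_3=\sqrt{d_3}/(1+\sqrt{d_3})\approx0.47$. For $m=3$ and any means, $N_1^*\le\lceil\rho_3N\rceil$, and $N_1^*<N/2$ for every even $N\ge18$.*
2. *For every $m\ge4$ we have $\rho_m>1/2$. For every even $N\ge4$, there are means for which the MSE strictly decreases on $\{1,\dots,N/2\}$.*

The proof is in Appendix B. On the instances of part (2), DE is strictly better than every EE with $K\ge3$. The next theorem shows that evenly spaced means never place the optimum above one half.

**Theorem 2.** *Let $m\ge2$ be arbitrary, and let the means be evenly spaced with any spacing. Then $N_1^*\le N/2$ for every even $N$, and $N_1^*<N/2$ for every even $N\ge4000$.*

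The proof is in Appendix C. The threshold $4000$ is independent of $m$, and we have not optimized it.

### 4.3 Many Variables

For $\alpha,w\in(0,\infty)^n$, put $g_i(v)=w_ie^{-\alpha_iv}$ and

$$J(\alpha,w)=\sum_{i<j}k(\alpha_i,\alpha_j)\int_{\mathbb R}\alpha_i\alpha_j\,g_i(v)g_j(v)\,e^{-\sum_lg_l(v)}\,dv .$$

Let $J_*$ be the supremum of $J$ over all $n$, all $w$ and all $\alpha\in(0,1]^n$. Set $c_*=(2J_*)^{-1/2}$.

**Theorem 3.**

1. *For all $m$, $N$ and all means,*
$$N_1^*\le\left\lceil N\left(1-\frac1{1+\sqrt2\log(4m)}\right)\right\rceil .$$
2. *We have $2.5<c_*<2.8$ and*
$$\lim_{m\to\infty}(1-\rho_m)\log m=c_* .$$
3. *Fix $N$, $\sigma$ and $\tau>0$. Draw the means independently from $\mathcal N(0,\tau^2)$, and let $N_1^*$ minimize the MSE for the realized means. Then $P(N_1^*=N-1)\to1$ as $m\to\infty$.*

The proof is in Appendix D. By parts (1) and (2), a fraction of order $1/\log m$ should always be kept for evaluation, and no larger order can be guaranteed. Part (3) shows that large optimal ratios also arise without adversarially chosen means.

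## 5 Summary and Future Work

The advice to use less than half of the samples for choosing the index is valid for up to three actions, and for any number of evenly spaced actions. In general it fails from four actions on, and the optimal fraction can approach one at the rate $c_*/\log m$.

Our results concern independent Gaussians of equal variance, and do not address the dynamics of Q-learning. They also optimize over all splits, whereas an ensemble with one selecting member realizes only the ratios $1/K$. This supports letting several members select, an extension suggested by Peer et al. Finding a closed form for $c_*$ remains open.

## A Proof of Lemma 1

The appendices use two published facts:

- $\lambda$ is convex and $-1<\lambda'<0$ (Sampford, 1953).
- Marginals of log-concave functions are log-concave (Prékopa, 1973).

Hence $\eta(z)=z+\lambda(z)=-\lambda'(z)/\lambda(z)$ is positive, increasing and convex, and $\Phi$, $\lambda$ and $\ell$ are log-concave. Decimal bounds below come from evaluating elementary functions, $\Phi$ and $\Gamma$ at the stated points.

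Let $\phi_2$ be the $\mathcal N(0,2)$ density and let $W\sim\mathcal N(0,1/2)$. Completing the square gives, for $a\ne b$,

$$q_{ab}=\phi_2(x_b-x_a)\,T_{ab},\qquad T_{ab}=\mathbb E\prod_{c\ne a,b}\Phi\Big(W+x_c-\frac{x_a+x_b}2\Big).\tag{1}$$

For $t=\sqrt6\,u\ge0$ we have $\frac12t^3\phi_2(t)=d\,f(u)$ and $\mathbb E\,\Phi(W\pm t/2)=\Phi(\pm u)$.

**The derivative.** Put $x=\sqrt r\,\theta$ and $P_b=P(A=b)=\int\phi(z_b)\prod_{c\ne b}\Phi(z_c)\,dy$. For $a\ne b$ we have $\partial P_b/\partial x_a=q_{ab}$. A common shift of all coordinates leaves $P_b$ unchanged, so $\partial P_b/\partial x_b=-\sum_{a\ne b}q_{ab}$. Since $dx/dr=x/(2r)$ and $\theta_b^2=x_b^2/r$,

$$\frac{d}{dr}\mathbb E\,\theta_A^2=\frac1{2r^2}\sum_b\sum_{a\ne b}x_b^2(x_a-x_b)q_{ab}=-\frac{H(x)}{r^2}.$$

**Proof of part (1).** The derivative of $R_\theta$ is positive for $r>\sqrt D/(1+\sqrt D)$, which gives the first claim. For the second, $D<1$ makes $R_\theta$ increasing on $[1/2,1)$, and

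$$R_\theta(\tfrac12)-R_\theta(\tfrac12-\tfrac1N)\ge\frac4{N+2}-\frac{4D}{N-2}>0 .$$

**Proof of part (2).** Pad $\theta$ to $m$ coordinates with copies of a number $T\ge\max_a\theta_a$. This raises $R_\theta(r)$ by an amount between $0$ and $mT^2\bar\Phi(T\sqrt{r/2})$, so the hypothesis is preserved for large $T$. Take $\Delta=\sigma\theta/\sqrt N$. By continuity at $r_2$, for all large $N$ some available ratio is better than every $r\le r_1$. ∎

## B Proof of Theorem 1

### B.1 The Upper Bound for Three Variables

Let $M=\max f\Phi$. Evaluating at $1.05$ gives $M>0.846$. We also have $\log f(u)\le-\frac32(u-1)^2$ and $\log\Phi(u)\le\log\Phi(1)+\lambda(1)(u-1)$. Hence $M\le\Phi(1)e^{\lambda(1)^2/6}<0.854$, and so $d_3<0.8=16/20$. By Lemma 1, the upper bounds in part (1) follow once we show $H\le d_3$.

Write $x=\sqrt6\,(0,s-t,s+t)$ with $0\le t\le s$. By (1), $H/d=\tau_1+\tau_2+\tau_3$, where

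$$\tau_1=f(s-t)\Phi(s+3t),\quad \tau_2=f(s+t)\Phi(s-3t),\quad \tau_3=4e^{3/2}t^2e^{-6t^2}\cdot2s\bar\Phi(2s).$$

Suppose that $H/d>2M$, so in particular $H/d>1.69$. We first locate $(s,t)$.

The tangent to $\log\bar\Phi$ at $3/4$ gives $z\bar\Phi(z)<0.171$ for all $z$. Also $4e^{3/2}t^2e^{-6t^2}<1.1$. Thus $\tau_3<0.189$ and $\tau_2>1/2$. It follows that $s>3t$, and that $s+t<1.52$ because $f(1.52)<1/2$.

Concavity of $\Phi$ on $[0,\infty)$ now gives $H/d\le2\Phi(s)+2.2\,s\bar\Phi(2s)$. On $[0,0.85]$ this function has derivative at least $2\phi(0.85)-2.2\phi(1)>0$, and its value at $0.85$ is below $1.689$. Therefore $s>0.85$.

Since $z\bar\Phi(z)$ decreases for $z\ge1$, we get $2s\bar\Phi(2s)<0.0758$. Hence

$$\tau_3<0.084\qquad\text{and}\qquad\tau_3\le1.36\,t^2e^{-6t^2}.$$

Consequently $\tau_2>0.606$, so $s-3t>0.26$. Together with $s+t<1.52$, this gives $t^2<0.1$.

Let $s_0\in(1,1.52)$ maximize $f\Phi$, and put $\xi=s-s_0$ and $\kappa=\lambda(s_0)<0.29$. Then $(\log f)'(s_0)=-\kappa$, and $(\log f)''\le-4$ on $(0,\sqrt3]$. Using also the concavity of $\log\Phi$,

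$$\tau_1\le Me^{4\kappa t-2(\xi-t)^2},\qquad\tau_2\le Me^{-4\kappa t-2(\xi+t)^2}.$$

Apply $\cosh z\le e^{z^2/2}$, the inequality $8(\kappa+\xi)^2\le\frac{40}3\kappa^2+20\xi^2$, and $t^2<0.1$:

$$\tau_1+\tau_2\le2M\exp\big(-2\xi^2-2t^2+8(\kappa+\xi)^2t^2\big)\le2Me^{-0.87t^2}.$$

Finally, $2M(1-e^{-0.87t^2})\ge1.47\,t^2e^{-0.87t^2}\ge\tau_3$. So $H/d\le2M$, a contradiction.

### B.2 The Lower Bounds

Let $m\in\{3,4\}$ and $x=\sqrt6\,(0,u,\dots,u)$. By (1) and Jensen's inequality,

$$H(x)\ge h_m(u):=(m-1)\,d\,f(u)\Phi(u)^{m-2}.$$

The function $h_m(u)/u^4$ decreases, because its logarithmic derivative is at most $-1/u-3u+2\lambda(0)<0$.

Fix $u_0>0$ and define $r_0$ by $r_0/(1-r_0)=\sqrt{h_m(u_0)}$. Take $\theta=\sqrt{6/r_0}\,(0,u_0,\dots,u_0)$. For $0<r<r_0$,

$$\frac{H(\sqrt r\,\theta)}{r^2}\ge\frac{h_m(u_0)}{r_0^2}=\frac1{(1-r_0)^2}>\frac1{(1-r)^2}.$$

So $R_\theta$ strictly decreases on $[0,r_0]$, and Lemma 1 gives $\rho_{m'}\ge r_0$ for all $m'\ge m$.

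For $m=3$, the choice $u_0=s_0$ completes part (1). For $m=4$, we have $f(1.1)>0.9713$ and $\Phi(1.1)>0.8643$, so $h_4(1.1)>1.006$ and $r_0>1/2$. For fixed $N$ and $m>4$, the padding in Appendix A preserves the finitely many strict inequalities between consecutive values of the MSE. This proves part (2). ∎

## C Proof of Theorem 2

By Lemma 1, it suffices to show $H(x)\le0.999$ whenever $x_a=a\delta$ with $\delta>0$. For a pair $a<b$ we write $j=b-a$.

### C.1 Spacing $\delta\ge1$

Let $u=\delta/\sqrt6$. By (1),

$$H/d=\sum_{a<b}f(ju)\,\frac{2a+j}j\,T_{ab}.$$

We have $T_{01}\le1$ and $T_{02}\le1/2$. For $j\ge3$, keep only the factors $c=1$ and $c=j-1$ in (1). Log-concavity of $\Phi$ gives

$$T_{0j}\le\mathbb E\,\Phi(W)^2=\frac14+\frac{\arcsin(1/3)}{2\pi}<0.305.$$

For $a\ge1$, keeping only $c=0$ gives $T_{ab}\le\bar\Phi((2a+j)u)$. Put

$$\omega_j(u)=\frac1j\sum_{a\ge1}(2a+j)\,\bar\Phi((2a+j)u).$$

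For $u\ge1/\sqrt6$, this decreases in both $u$ and $j$. At $u=1/\sqrt6$ we have $\omega_1<0.46$, $\omega_2<0.13$ and $\omega_3<0.04$. Therefore

$$H/d\le f(u)(1+\omega_1(u))+0.63+0.35\sum_{j\ge3}f(ju).$$

The last sum decreases in $u$. It is below $1.31$ at $u=1/\sqrt6$ and below $0.62$ at $u=1/2$.

If $u\le1/2$, then $f(u)<0.39$ and $H/d<1.66$. If $u\ge1/2$, then $\omega_1(u)<0.24$ and $H/d<2.09$. In both cases $H<0.97$.

### C.2 Spacing $\delta\le1$

We compare $H$, term by term, with the identity $\sum_a\int e^{-S}S\,\lambda(z_a)\,dy=\int_0^\infty se^{-s}ds=1$.

**Step 1: Summation by parts.** For any $a$ and $b\ge1$, let $\gamma_{ab}=\log(q_{a,b-1}/q_{ab})>0$. The function $x\mapsto\int e^{-S}\lambda(z_a)\lambda(y+x)\,dy$ is log-concave. Its integral over $[x_{b-1},x_b]$ is therefore at least $\delta q_{ab}(e^{\gamma_{ab}}-1)/\gamma_{ab}$. Since $S(y)=\sum_c\int_{x_c}^\infty\lambda(y+x)\,dx$,

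$$\int e^{-S}S\,\lambda(z_a)\,dy\ge\delta\sum_{b\ge1}b\,q_{ab}\,\frac{e^{\gamma_{ab}}-1}{\gamma_{ab}}.$$

Summation by parts also gives $\sum_{b\ge1}2b\,q_{ab}\ge\sum_{b\ge1}b(b-1)(q_{a,b-1}-q_{ab})$. Combining the two inequalities and summing over $a$,

$$2\ge\delta\sum_a\sum_{b\ge1}b^2q_{ab}\,\mathcal E_b(\gamma_{ab}),\tag{2}$$

where

$$\mathcal E_b(\gamma)=\frac2b\Big(\frac{e^\gamma-1}\gamma-1\Big)+\frac{b-1}b(e^\gamma-1)=\sum_{n\ge1}\frac{\gamma^n}{n!}\Big(1-\frac{n-1}{b(n+1)}\Big).$$

This is positive and increases in both $b$ and $\gamma>0$. Steps 2–4 prove that

$$\mathcal E_b(\gamma_{ab})\ge1.002\,j\delta^2\qquad\text{whenever }a<b\text{ and }j\delta\le100.\tag{3}$$

**Step 2: The location of a tie.** Fix $a<b$ and write $\gamma=\gamma_{ab}$. Let $\langle\cdot\rangle$ denote the average over $y$ with density proportional to $\phi(z_a)\phi(z_b)\prod_{c\ne a,b}\Phi(z_c)$. Put $\zeta=\langle z_b\rangle-\delta/2$. Jensen's inequality and the convexity of $\eta$ give

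$$\gamma=\log\Big\langle\frac{\lambda(z_b-\delta)}{\lambda(z_b)}\Big\rangle\ge\Big\langle\int_{z_b-\delta}^{z_b}\eta\Big\rangle\ge\delta\,\eta(\zeta).\tag{4}$$

Integration by parts gives $\langle z_a+z_b\rangle=\sum_{c\ne a,b}\langle\lambda(z_c)\rangle$. Keeping only $a<c<b$ and using the convexity of $\lambda$,

$$2\zeta-(j-1)\delta\ge\sum_{i=1}^{j-1}\lambda\big(\zeta-(i-\tfrac12)\delta\big).\tag{5}$$

We need two linear bounds:

$$\lambda(z)\ge\tfrac34-\tfrac z2\quad(z\in\mathbb R),\qquad\eta(z)\ge0.59+0.68z\quad(z\ge0).\tag{6}$$

For the first, the convex function $\lambda(z)+z/2$ has its minimum in $[0.5,0.6]$, where its tangent at $0.5$ exceeds $0.757$. The second follows from the tangent to $\eta$ at $1.2$. Inserting the first bound in (5) yields

$$\zeta\ge\frac{3(j-1)}{2(j+3)}+\frac{j-1}2\,\delta.\tag{7}$$

**Step 3: The cases $j\le4$.** For $j=1$, (4) and (7) give $\gamma\ge\delta\sqrt{2/\pi}$. Since $\delta\le1$, we get $\mathcal E_1(\gamma)\ge\gamma+\gamma^2/3\ge1.008\,\delta^2$.

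For the other cases, suppose that $\gamma\ge\delta(P+Q\delta)$ with $P,Q>0$. Put $e_2=\frac12-\frac1{6j}$ and $e_3=\frac16-\frac1{12j}$, and let

$$c_0=Q+e_2P^2,\qquad c_1=2e_2PQ+e_3P^3,\qquad c_2=e_2Q^2+3e_3P^2Q .$$

Use the first three terms of the series, then $\delta^2\ge2h\delta-h^2$ and the AM–GM inequality. For all $\delta,h>0$,

$$\frac{\mathcal E_j(\gamma)}{\delta^2}\ge\frac P\delta+c_0+c_1\delta+c_2\delta^2\ge c_0-c_2h^2+2\sqrt{P(c_1+2hc_2)}.$$

The table lists the values we need, with the $c_i$ rounded down. In each row the bound exceeds $1.002\,j$.

| $j$ | $P$ | $Q$ | $c_0$ | $c_1$ | $c_2$ | $h$ | bound |
|---|---|---|---|---|---|---|---|
| 2 | 0.57 | 0.75 | 0.885 | 0.379 | 0.325 | 0.80 | 2.10 |
| 3 | 0.93 | 0.68 | 1.064 | 0.673 | 0.450 | 0.80 | 3.05 |
| 4 | 1 | 1 | 1.458 | 1.062 | 0.895 | 0.66 | 4.06 |
| 5 | 3/4 | 63/32 | 2.231 | 1.441 | 2.307 | 0.46 | 5.012 |

For $j=3$ and $j=4$, the required bound on $\gamma$ follows from (4), (6) and (7).

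For $j=2$, the ratio $\lambda(z_b-\delta)/\lambda(z_b)$ increases in $y$. Deleting the increasing factors $\Phi(z_c)$, $c\notin\{a,a+1,b\}$, from the density can therefore only lower its average. By (1) for three variables,

$$e^\gamma\ge\frac{\phi_2(\delta)\,\Phi(\sqrt{3/2}\,\delta)}{\phi_2(2\delta)/2}=2\Phi(\sqrt{3/2}\,\delta)\,e^{3\delta^2/4}.$$

Concavity gives $\log\big(2\Phi(\sqrt{3/2}\,\delta)\big)\ge0.57\delta$ on $[0,1]$, as required.

**Step 4: The cases $j\ge5$.** Put $p=j\delta^2$ and $g=\delta\zeta$. Then $0<g\le\gamma$ by (4) and (7), so it suffices to show $\mathcal E_5(g)\ge1.002\,p$.

Multiplied by $\delta$, the sum in (5) is a midpoint rule for the integral of $\lambda$ over $[\zeta-(j-1)\delta,\zeta]$. Its error is at most $\frac{\delta^2}8\int\lambda''\le\frac{\delta^2}8$. Hence

$$2g-p+\tfrac98\delta^2\ge\int_{\delta-(p-g)/\delta}^{g/\delta}\lambda(z)\,dz.\tag{8}$$

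Suppose first that $g<p$. Hold $g$ and $p$ fixed in (8) and increase $\delta$ to $\bar\delta=\sqrt{p/5}$. The left side grows and the interval shrinks, so the inequality persists. The new interval has length $4\bar\delta$ and midpoint $\nu=g/\bar\delta-2\bar\delta$. By (6),

$$2\bar\delta\nu+\bar\delta^2/8\ge\bar\delta(3-2\nu).$$

This rearranges to $g\ge\bar\delta(\frac34+\frac{63}{32}\bar\delta)$. The last row of the table, applied with $\bar\delta$, gives $\mathcal E_5(g)\ge1.002\,p$.

Now suppose that $g\ge p$ and $\mathcal E_5(g)<1.002\,p$. Since $\mathcal E_5(g)\ge g+\frac7{15}g^2$, we get $g<1.002\,p$ and $p<0.005$, so $\delta^2<0.001$. The left side of (8) is then below $0.01$. The lower limit of the integral is at most $\delta+0.002\,j\delta<1/4$, and the upper limit is at least $3/4$ by (7). By (6) the integral is at least $1/4$, a contradiction. This proves (3).

**Step 5: Distant pairs.** If $j\delta>100$, let $b'=a+\lceil j/2\rceil$. Formula (1) shows that $T_{ab}\le T_{ab'}$. Also $k(x_a,x_b)\le8k(x_a,x_{b'})$ and $\phi_2(x_b-x_a)\le e^{-1000}\phi_2(x_{b'}-x_a)$. Each pair $(a,b')$ arises at most twice, so distant pairs make up a fraction at most $16e^{-1000}$ of $H$.

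For all other pairs, (3) gives $\delta b^2\mathcal E_b(\gamma_{ab})\ge1.002\,x_b^2(x_b-x_a)\ge1.002\,k(x_a,x_b)$. By (2),

$$1\ge1.002\,(1-16e^{-1000})\,H,$$

and so $H<0.999$. ∎

## D Proof of Theorem 3

Throughout, $L=\log m$ and $B=\sqrt{2L}$.

### D.1 Proof of Part (1)

Let $A=\arg\max_a(Z_a-x_a)$. Integration by parts gives $\sum_{a\ne b}q_{ab}=\mathbb E[Z_b;A=b]$. Since $k(x_a,x_b)\le x_b^3$ for $a<b$, we get $2H\le\mathbb E[x_A^3Z_A]$.

Let $M=\max(0,Z_1,\dots,Z_{m-1})$, which is independent of $Z_0$. Since $x_A\le Z_A-Z_0$,

$$2H\le\mathbb E[M(M-Z_0)_+^3]=\mathbb E[M^4+3M^2]+\mathbb E[M(Z_0-M)_+^3].$$

The last term is at most $\mathbb E(Z_0)_+^4=3/2$.

We have $P(M>u)\le\frac m2e^{-u^2/2}$ for $u\ge0$. So $M^2$ is stochastically dominated by $2\log(m/2)$ plus an exponential variable of mean $2$. With $v=2\log(m/2)+2\ge2$,

$$2H\le v^2+4+3v+\tfrac32\le(v+2)^2\le4\log^2(4m).$$

Lemma 1 finishes the proof.

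### D.2 Part (2): Bounds on $c_*$

It suffices to show $0.064<J_*<0.08$.

For the lower bound, take $\alpha=(1/3,1)$ and weights $(w,1)$ with $w=\Gamma(4/3)/\Gamma(5/3)$. Substitute $t=e^{-v}$ and apply Jensen's inequality under the Gamma$(4/3)$ law:

$$J=\frac{16}{81}\int_0^\infty wt^{1/3}e^{-wt^{1/3}-t}\,dt\ge\frac{16\,\Gamma(4/3)^2}{81\,e\,\Gamma(5/3)}>0.064 .$$

For the upper bound, let $G=\sum_ig_i$ and $m_p=\sum_i\alpha_i^pg_i/G$. Then

$$J=\int G^2e^{-G}(m_1m_4-m_2m_3)\,dv,\qquad\int G^2e^{-G}m_1\,dv=1 .$$

It is therefore enough to show $m_4-cm_3\le\Lambda:=0.0799$, where $c=m_2/m_1\le1$. If $c=1$, the left side is zero.

Otherwise choose $\kappa<1$ with $(1-c)(1-\kappa)=\Lambda$. Since $m_2-cm_1=0$, the quantity $m_4-cm_3$ is an average of $\alpha(\alpha-c)(\alpha^2-\kappa)$ over points $\alpha\in(0,1]$. This polynomial is positive only when its last two factors have the same sign. If both are positive, it is at most $\Lambda$. If both are negative, the Cauchy–Schwarz inequality gives

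$$\sqrt{(c-\alpha)(\kappa-\alpha^2)}+\sqrt\Lambda\le\sqrt{(1-\alpha)(1-\alpha^2)}.\tag{9}$$

Write $s=\sqrt\alpha=\frac12+u$. Then

$$s^2(1-s)^2(1+s^2)\le\tfrac5{64}e^{0.8u-7.2u^2}\le\tfrac5{64}e^{1/45}<\Lambda.$$

So $s$ times the right side of (9) is at most $(1+s)\sqrt\Lambda$. Multiplying (9) by $s$ shows that the polynomial is again at most $\Lambda$.

### D.3 Part (2): The Upper Bound on $\rho_m$

We prove that $\sup_x2H(x)\le(J_*+o(1))B^4$. By Lemma 1, this gives $\liminf(1-\rho_m)L\ge c_*$. All constants and error terms below are uniform in $x$.

Let $\beta=\lambda/\ell$. It increases and $\beta(z)/z\to1$ as $z\to\infty$, so $\beta(z)\le C(1+z_+)$.

Draw $(y,a,b)$ with density $e^{-S(y)}\ell(z_a)\lambda(z_b)$, where $a$ and $b$ range over all indices. Then $S(y)$ has density $se^{-s}$, and

$$2H=\mathbb E\,\Xi,\qquad\Xi=\beta(z_a)\,k(x_a,x_b)\,\mathbf 1\{a<b\}.$$

For $u\ge0$,

$$P(z_b>u)\le m\ell(u)\le me^{-u^2/2},\qquad P(y<-u)\le P(S(y)>u^2/2).$$

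Hence $U=1+(z_b)_++(-y)_+$ satisfies $\mathbb EU^8\le CB^8$. For $a<b$ we have $k(x_a,x_b)\le U^3$, so $\Xi\le CU^4$. An event of probability $p$ therefore contributes at most $CB^4\sqrt p$ to $\mathbb E\,\Xi$.

Fix $\varepsilon\in(0,1/2)$. Define $\mathcal Y=[y_-,y_+]$ by $S(y_-)=1/\varepsilon$ and $S(y_+)=\varepsilon$. Since $\ell(y_-)\le1/\varepsilon$, we have $y_-\ge-C_\varepsilon$. Since $-S'/S\ge\beta(y_-)$ on $\mathcal Y$, its length is at most $C_\varepsilon$. Put

$$\alpha_c=\frac{y_-+x_c}B,\qquad I=\{c:\varepsilon\le\alpha_c\le1+\varepsilon\},\qquad S_I=\sum_{c\in I}\ell(z_c),$$

and let $\mathcal V=\{y\in\mathcal Y:S_I(y)\ge\varepsilon^2\}$. On $\mathcal Y$ we have $-S_I'\ge\beta(\varepsilon B)S_I$, and $S_I(y_-)\le1/\varepsilon$. So $\mathcal V\subset[y_-,y_-+C_\varepsilon/B]$ for large $m$.

We discard four events:

- $y\notin\mathcal Y$, which has probability at most $3\varepsilon$;
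- $y\in\mathcal Y$ and $\alpha_b>1+\varepsilon$, which has probability at most $m^{1-(1+\varepsilon)^2}$;
- $y\in\mathcal Y\setminus\mathcal V$ and $a\in I$, which has probability at most $\varepsilon$, because $P(a\in I\mid y)=S_I/S$;
- $y\in\mathcal Y$ and $\alpha_a<\varepsilon$, on which $\Xi\le C(\varepsilon B+C_\varepsilon)U^3$.

Together they contribute at most $(C\sqrt\varepsilon+o(1))B^4$. Outside them, $\Xi>0$ implies $y\in\mathcal V$ and $a,b\in I$.

On this remaining event write $y=y_-+v/B$ with $0\le v\le C_\varepsilon$, and set $w_c=\ell(B\alpha_c)$. Since $\beta(z)\sim z$, uniformly over $c\in I$,

$$\ell(z_c)=(1+o(1))\,g_c(v),\qquad\lambda(z_c)=(1+o(1))\,B\alpha_cg_c(v).$$

As $\sum_{c\in I}w_c\le1/\varepsilon$, we have $e^{-S}\le(1+o(1))\exp(-\sum_{c\in I}g_c)$. As $x_c\le B\alpha_c+C_\varepsilon$ and $x_b-x_a=B(\alpha_b-\alpha_a)$, we have $k(x_a,x_b)\le(1+o(1))B^3k(\alpha_a,\alpha_b)$.

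The remaining contribution is thus at most $(1+o(1))B^4J(\alpha_I,w_I)$. Since $J$ is homogeneous of degree four in $\alpha$, we have $J(\alpha_I,w_I)\le(1+\varepsilon)^4J_*$. Let $m\to\infty$ and then $\varepsilon\to0$.

### D.4 Part (2): The Lower Bound on $\rho_m$

Fix $(\alpha,w)$ with $\max_i\alpha_i<1$ and $J(\alpha,w)>0.06$. By homogeneity and D.2, such pairs have $J$ arbitrarily close to $J_*$. We construct instances whose global minimizer lies close to one.

**The limit problem.** Let the $G_i$ be independent, with distribution functions $e^{-g_i(v)}$. Put

$$I_s=\arg\max_i(G_i+\alpha_is),\qquad J_s=J\big(\alpha,(w_ie^{\alpha_i^2s})_i\big).$$

The integrals in $J_s$ are the densities of ties for first place among the variables $G_i+\alpha_is$. The calculation of Appendix A therefore gives $\frac d{ds}\mathbb E\,\alpha_{I_s}^2=J_s$.

Each tie density is at most the density of $G_i-G_j$ at $(\alpha_j-\alpha_i)s$, and terms with $\alpha_i=\alpha_j$ vanish. So $J_s\to0$ as $|s|\to\infty$, and $J_s$ attains a maximum $\bar J\ge J(\alpha,w)$. Replacing each $w_i$ by $w_ie^{\alpha_i^2s'}$ translates the function $J_s$. We may thus assume that the maximum occurs at $s_0=(2\bar J)^{-1/2}<3$.

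We claim that

$$J_{s_0+u}\ge\bar Je^{-u^2/16}\qquad(u\ge0).\tag{10}$$

Let $\tilde g_i=e^{\alpha_i^2s_0}g_i$ and $\kappa_i=\alpha_i(1-\alpha_i)\in[0,\frac14]$. Let $\tilde{\mathbb E}$ average over $(i,j,v)$ with weight proportional to the integrand of $J_{s_0}$, including the factor $k$. Substituting $v\mapsto v+u$ gives

$$J_{s_0+u}=\bar J\;\tilde{\mathbb E}\exp\Big(-u(\kappa_i+\kappa_j)+\sum_l\tilde g_l(v)(1-e^{-\kappa_lu})\Big).$$

The derivative at $u=0$ vanishes, so $\tilde{\mathbb E}\sum_l\kappa_l\tilde g_l=\tilde{\mathbb E}(\kappa_i+\kappa_j)\le\frac12$. Now (10) follows from Jensen's inequality and $1-e^{-\kappa_lu}\ge\kappa_l(u-u^2/8)$.

Let $\Psi(s)=1/s+2\,\mathbb E\,\alpha_{I_s}^2$. By (10),

$$\Psi'(s_0+u)\ge s_0^{-2}\Big[e^{-u^2/16}-(1+u/s_0)^{-2}\Big].$$

The bracket has the sign of the concave function $2\log(1+u/s_0)-u^2/16$, so it is first positive and then negative. Its integral over $(0,\infty)$ is $2\sqrt\pi-s_0>0$. Therefore, for every $\varepsilon>0$,

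$$\inf_{s\ge s_0+\varepsilon}\Psi(s)>\Psi(s_0).\tag{11}$$

**The Gaussian instance.** Let $\theta$ have one coordinate equal to $0$. For each $i$, give it also $n_i=\lceil w_i/\ell(B\alpha_i)\rceil$ coordinates equal to $B\alpha_i-\sqrt B$. Since $n_i=m^{\alpha_i^2+o(1)}$, there are at most $m$ coordinates for large $m$.

Take $r=1-s/L$ with $s>0$ fixed, and let $M_i$ be the maximum of $Z_a-\sqrt r\,\theta_a$ over group $i$. Then

$$P\big(B(M_i-\sqrt B)\le v\big)=\exp\Big(-n_i\,\ell\Big(B\alpha_i+\frac{v-\alpha_is+o(1)}B\Big)\Big)\longrightarrow P(G_i+\alpha_is\le v).$$

In particular $M_i\to\infty$, so the zero coordinate wins with vanishing probability. Hence $L^{-1}\mathbb E\,\theta_A^2\to2\,\mathbb E\,\alpha_{I_s}^2$.

The left side is nondecreasing in $s$, because $H\ge0$. The limit is continuous, nondecreasing and bounded. It follows that

$$L^{-1}R_\theta(1-s/L)\ge\Psi(s)-o(1)\quad\text{uniformly on }[s_0,L],$$

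while $L^{-1}R_\theta(1-s_0/L)\to\Psi(s_0)$.

By (11) and Lemma 1, $\rho_m\ge1-(s_0+\varepsilon)/L$ for all large $m$. Letting $\varepsilon\to0$ and $\bar J\to J_*$ gives $\limsup(1-\rho_m)L\le c_*$.

### D.5 Proof of Part (3)

Leave the means unsorted. Fix $N_1$ and put $c=(1+\sigma^2/(N_1\tau^2))^{-1/2}$. We can write $\mu_a/\tau=cU_a+\sqrt{1-c^2}\,V_a$, where $U_a$ is the standardized mean of the first $N_1$ samples and all $U_a,V_a$ are independent standard normals. Then $\hat a=\arg\max_aU_a$, and $V_{\hat a}$ is standard normal.

The maximum of $m$ independent standard normals, divided by $B$, tends to $1$ in mean square. So $\Delta_{\hat a}/(\tau B)\to1-c$ in mean square. Taking conditional expectations given the means,

$$\frac{\mathrm{MSE}(N_1)}{\tau^2B^2}\longrightarrow(1-c)^2\quad\text{in probability}.$$

The limit strictly decreases in $N_1$, which takes finitely many values. Hence $N_1^*=N-1$ with probability tending to one. ∎
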